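\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Minority Games with a hierarchy of timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Minority Game is solved rigorously, at every ratio $\alpha=P/N$, for any finite number of groups of logit agents whose revision periods and score memories are widely separated. Learning must be slow, and all groups but the fastest must have a reaction rate below an explicit bound. When all the agents obey this bound, every finite set of timescales can be invaded by a new one. If moreover the agents differ only in their timescales and $\alpha\le1$, the lowest volatility $\sigma^2/N$ attainable with $G$ timescales is of order $\alpha^{1-1/(2^G-1)}$.
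\end{abstract}

\maketitle

\section{Introduction}

Market participants act on horizons that range from seconds to years, and this diversity leaves a clear trace in volatility \cite{Muller,LZ}. One would like to know how much a market gains from containing many timescales, and which timescales competition rewards. Mosetti, Challet and Zhang \cite{MCZ} put these questions to the Minority Game (MG) \cite{CZ}. They simulated agents who revise their strategy at every step together with agents who do so every $T$ steps. A suitable mixture fluctuated less than either pure population, and each kind of agent did well when rare. They left this game unsolved, and their calculations for heterogeneous memories and reaction rates concern games without public information. With public information, solutions are known for agents who differ in trading frequency and learning rate \cite{Piai,ADM} or in strategy correlation \cite{MCZ}. Finite revision periods, finite memories and delays have been explored largely by simulation \cite{GS,CDMP,MCS}.

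We solve a game with public information in which the groups differ in all four respects considered in Ref.~\cite{MCZ}: revision period, score memory, reaction rate and strategy correlation. We assume that the timescales are widely separated, that learning is slow, and that the reaction rates obey the bound \eqref{cond} below. The solution has one variance and one susceptibility per timescale (Theorem~\ref{th1}). It shows that mixing timescales changes the order of magnitude of the fluctuations. For otherwise identical agents in a crowded game, the best $\sigma^2/N$ is of order $1$, $\alpha^{2/3}$, $\alpha^{6/7},\dots$ with one, two, three,\,\dots\ timescales (Theorem~\ref{th2}). It also shows that agents on a new timescale can always outperform any given group (Theorem~\ref{th3}).

Several ideas are borrowed. Averaging over nested timescales is classical in learning theory \cite{Borkar,LC}. Our equations resemble Sompolinsky's hierarchy for spin glasses \cite{Somp} and the martingale form of Parisi's equation \cite{AC}, although our timescales are imposed and no replicas appear. The use of a message passing iteration to identify an equilibrium follows Refs.~\cite{Bolt,BM}.

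\section{MG with separated timescales}

There are $N$ agents in $G$ groups, numbered from the slowest to the fastest. Group $g$ has $N_g$ members. At each step a pattern $\mu(t)$ is drawn uniformly and independently from $\{1,\dots,P\}$. We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and $N_g/N\to\phi_g>0$, and write $n_g=\phi_g/\alpha$.

Agent $i$ has two strategies $a^\mu_{i,s}=\omega_i^\mu+s\xi_i^\mu\in\{-1,1\}$, $s=\pm1$. The pairs $(a^\mu_{i,+},a^\mu_{i,-})$ are independent, with unbiased entries. In group $g$ the two entries coincide with probability $c_g\in[0,1)$. We assume that some $c_g$ is positive and set $b_g=1-c_g$. The outcome is $A(t)=\sum_ia^{\mu(t)}_{i,s_i(t)}$, and agent $i$ earns $-a^{\mu(t)}_{i,s_i(t)}A(t)$.

Scores are exponential moving averages, as in Refs.~\cite{MCZ,MMRZ}. In group $g$, half the difference between the two scores obeys
\begin{equation}\label{score}
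y_i(t+1)=(1-\lambda_g)y_i(t)-\lambda_g\,\xi_i^{\mu(t)}A(t),
\end{equation}
from any uniformly bounded initial condition. When $t$ is a multiple of $T_g$, the members of group $g$ draw their $s_i(t)$ independently with mean $\tanh[\Gamma_gy_i(t)]$, where $0<\Gamma_g<\infty$ \cite{Cavagna}. At other times they keep their choice. Nobody corrects for market impact.

The game lasts $T_0$ steps, and $T_g$ divides $T_{g-1}$. The separation of timescales is measured by
\begin{equation}
\eps=\max_{1\le g\le G}\max\Big\{\lambda_gT_g,\ \frac1{\lambda_gT_{g-1}},\ \lambda_gP\Big\}.
\end{equation}
Small $\eps$ means that a group remembers many of its own revisions and many occurrences of each pattern, but forgets long before a slower group moves. One may take $T_G=1$. We also assume
\begin{equation}\label{cond}
(1-c_g)\Gamma_g<4\qquad\text{for }g<G .
\end{equation}
For the usual uncorrelated strategies this reads $\Gamma_g<8$. The fastest group is unconstrained.

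Brackets denote the average over $0\le t<T_0$, patterns and choices, at fixed strategies. The quantities of interest are the fluctuations $\sigma^2=\avg{A^2}$, the predictability $H=P^{-1}\sum_\mu\avg{A|\mu}^2$, and the average gain $\gamma_g$ per step of a member of group $g$.

\subsection{Exact solution}

Let $z_0,\dots,z_{G-1}$ be independent standard Gaussian variables. Write $E_k$ for the conditional expectation given $z_0,\dots,z_k$, and put $\Pi_0=E_0$ and $\Pi_k=E_k-E_{k-1}$. Given positive numbers $h_k$ and $r_k$, the effective agent of group $g$ is the unique square integrable solution of
\begin{equation}\label{agent}
y_g=Z_g-b_g\sum_{k<g}r_k\Pi_km_g,\qquad m_g=\tanh(\Gamma_gy_g),\qquad Z_g=\sum_{k<g}\sqrt{b_gh_k}\,z_k .
\end{equation}
Define $Q_g=\E m_g^2$, $v_g=n_gb_g(1-Q_g)$, $v_0=\sum_gn_gc_g$, and
\begin{equation}
\chi_k=\sum_{g>k}n_g\sqrt{b_g/h_k}\;\E[z_km_g],\qquad D_k=\sum_{g>k}n_gb_g\,\E(\Pi_km_g)^2 .
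\end{equation}
The self-consistency conditions are
\begin{equation}\label{self}
r_k=\frac1{1+\chi_k},\qquad h_k=r_k^2\,(v_k+D_k),\qquad k=0,\dots,G .
\end{equation}
For $k=G$ they reduce to $r_G=1$ and $h_G=v_G$.

\begin{theorem}\label{th1}
Fix $G$, $\alpha$ and $(\phi_g,c_g,\Gamma_g)_g$ as above, satisfying \eqref{cond}. Equations \eqref{agent}--\eqref{self} have exactly one positive solution, and $r_0<r_1<\dots<r_G$. If $N\to\infty$ and $\eps\to0$, at any relative speed, then in probability over the strategies
\begin{align}
\frac HN&\to\alpha h_0,\qquad \frac{\sigma^2}N\to\alpha S,\quad\text{where } S=\sum_{k=0}^Gh_k,\\
\gamma_g&\to\E[y_gm_g]-c_gr_0-b_g(1-Q_g)\,r_g .\label{gain}
\end{align}
\end{theorem}

The proof occupies Appendices \ref{A}--\ref{C}. From now on, outside that proof, $\sigma^2/N$ and $\gamma_g$ denote these limits.

The variance of $A$ that lives on timescale $k$ is $Ph_k$. The number $r_k$ is the fraction of a perturbation on that timescale which survives the reaction of the faster groups. Equation \eqref{gain} therefore contains a trade-off. A fast agent sees more of the signals $z_k$. A slow agent pays only the fraction $r_g$ of the cost of its own randomness, because faster agents cancel the rest. For $G=1$, and formally $\Gamma_1\to\infty$, one recovers the replica equations of Refs.~\cite{CMZ,MCZ} for a single group.

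\subsection{Optimal composition}

Suppose that the agents differ only in their timescales: $c_g=c\in(0,1)$ and $\Gamma_g=\Gamma$, with $(1-c)\Gamma<4$. Let $\Sigma_G(\alpha)$ be the infimum of $\sigma^2/N$ over all populations with at most $G$ groups.

\begin{theorem}\label{th2}
For such agents there is a constant $C$, depending only on $c$ and $\Gamma$, such that for all $G\ge1$ and $\alpha\le1$
\begin{equation}\label{law}
C^{-1}\alpha^{1-1/(2^G-1)}\le\Sigma_G(\alpha)\le C\,\alpha^{1-1/(2^G-1)} .
\end{equation}
For $G=2$, any family of populations with $\sigma^2/N=O(\alpha^{2/3})$ as $\alpha\to0$ has a fraction of fast agents $\phi_2\sim\sqrt{\pi\alpha/2}$.
\end{theorem}

The proof is in Appendix \ref{D}, and the exponent can be understood as follows. The random choices of group $k$ inject a variance $v_k$. Cancelling it takes only $n_{k+1}\approx\sqrt{v_k}$, because the faster agents act coherently. They see signals of size $\sqrt S$, so only a fraction $1/\sqrt S$ of them is undecided, and $v_{k+1}\approx\sqrt{v_k/S}$. Going from $v_1\approx1/\alpha$ to $v_G\approx S$ gives \eqref{law}.

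In this regime the optimal composition is thus non-trivial, as in the simulations of Ref.~\cite{MCZ}, and for two groups it is asymptotically independent of $c$ and $\Gamma$. Since $C$ does not depend on $G$, about $\log_2\ln(1/\alpha)$ timescales are necessary and sufficient to bring $\sigma^2$ down to order $P$. Very low fluctuations in crowded games are known to arise from strongly biased initial scores \cite{HC} or from agents who account for their impact \cite{CMZ,MMRZ}. Neither is present here.

\subsection{Information ecology}

We now add a small fraction $\phi$ of entrants on a timescale of their own, and multiply the other fractions by $1-\phi$.

\begin{theorem}\label{th3}
Fix a population as in Theorem~\ref{th1}, with $(1-c_g)\Gamma_g<4$ also for $g=G$.

(a) Let the entrants have the parameters $(c_g,\Gamma_g)$ of some group $g$, and be slower than $g$ but faster than the groups before it. Then
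$\liminf_{\phi\to0}(\gamma_{\rm entrant}-\gamma_g)>0$.

(b) Let the entrants be faster than all the residents, with any $c<1$ and $0<\Gamma<\infty$. If $S$ is the limit of $\sigma^2/P$ before entry, then
\begin{equation}
\limsup_{\phi\to0}\Big|\gamma_{\rm entrant}-\sqrt{2(1-c)S/\pi}\Big|\le3+1/\Gamma .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{Eco}. By (a), no finite set of timescales is an equilibrium when agents may choose their timescale. By (b), fast entrants have a positive gain in this negative-sum game unless $\sigma^2=O(P)$. For otherwise identical agents, Theorem~\ref{th2} then shows that fast entry is profitable, whatever the composition, as long as $G<\log_2\ln(1/\alpha)-C'$, where $C'$ depends only on $c$ and $\Gamma$. Positive gains of fast agents were seen numerically in an asynchronous game \cite{MCS}.

\section{Conclusions and remarks}

In the regime solved here, slow agents create signals and fast agents are paid for removing them. Each further timescale roughly halves the exponent of $N/P$ in the best attainable $\sigma^2/P$. The private incentive to open a faster timescale lasts until the fluctuations have reached the lowest order allowed by \eqref{law}.

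Three limitations should be kept in mind. The mixed game simulated in Ref.~\cite{MCZ} has infinite memory and deterministic choices, and lies outside our regime. We do not know whether \eqref{cond} can be removed. Finally, Theorem~\ref{th3} concerns invasion only, and we have not followed an evolutionary dynamics of the $\phi_g$.

\appendix

\section{Effective agent}\label{A}

In all the appendices, $\delta$ denotes the difference between two values of a quantity. For $m=\tanh\Gamma y$,
\begin{equation}\label{cs}
(\delta m)^2\le\Gamma\,\delta y\,\delta m,\qquad(\delta\sech\Gamma y)^2\le\Gamma\,\delta y\,\delta m .
\end{equation}
The second inequality follows from Cauchy--Schwarz and $(\sech')^2\le\tanh'$. We put $\theta=\max_{g<G}b_g\Gamma_g/4<1$, with $\theta=0$ if $G=1$.

\subsection{Existence}

Appendix \ref{C} needs the same equations on a finite tree, so we treat both cases together. For $R\ge2$, let $\cH$ be the space of real functions on the leaves $\{1,\dots,R\}^{G-1}$, with the scalar product given by the average over leaves. Now $E_k$ averages over all but the first $k$ indices, and $\Pi_k$ is defined as before. Attach an independent standard Gaussian to each node, and let $\zeta_k\in\cH$ read the one at depth $k$. Set $z_0=\zeta_0$ and $z_k=\sqrt{R/(R-1)}\,\Pi_k\zeta_k$ for $k\ge1$. Then $z_k$ is an isotropic Gaussian vector in the range of $\Pi_k$, with $\E z_k^2=1$, where $\E$ includes the average over leaves. Equations \eqref{agent}--\eqref{self} make sense on the tree. We refer to the original case as $R=\infty$.

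Let $\hat r=\sum_{k<G}r_k\Pi_k$. For any input $Z$, the equation $y+b_g\hat r\tanh\Gamma_gy=E_{g-1}Z$ has exactly one solution in the range of $E_{g-1}$. Indeed, after multiplication by $\hat r^{-1}$ its left side is Lipschitz and strongly monotone, hence bijective. Write $m=\tanh\Gamma_gy=\cM_g(Z)$. For two inputs,
\begin{equation}\label{mono}
\E[\delta Z\,\delta m]=\E[\delta y\,\delta m]+b_g\sum_kr_k\,\E(\Pi_k\delta m)^2 .
\end{equation}
By \eqref{cs}, $\cM_g$ is $\Gamma_g$-Lipschitz. A change of $r$ amounts to a change of input, so $y_g$ and $m_g$ are continuous in $(h,r)$.

For $k<g$ put $\kappa_{g,k}=\E[z_km_g]/\sqrt{b_gh_k}$, so that $\chi_k=\sum_{g>k}n_gb_g\kappa_{g,k}$. Compare $Z_g$ with the input obtained by resampling $z_k$. The left side of \eqref{mono} is then $2b_gh_k\kappa_{g,k}$, which gives
\begin{equation}\label{kappa}
0\le\kappa_{g,k}\le\Gamma_g .
\end{equation}
For $R=\infty$ and $k\ge1$ we also have $\E(\Pi_k\delta m)^2=2\E(\Pi_km_g)^2$, whence $r_kD_k\le\chi_kh_k$. At a solution of \eqref{self} this yields
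\begin{equation}\label{hv}
h_k\le r_kv_k .
\end{equation}

Consider the map sending $(h_k,r_k)_{k<G}$ to $r_k'=1/(1+\chi_k)$, $h'_k=r_k'^2(v_k+D_k)$. By \eqref{kappa}, $r'_k$ lies between $(1+\sum_gn_g\Gamma_g)^{-1}$ and $1$. Since
\begin{equation}\label{total}
\sum_{k=0}^G(v_k+D_k)=1/\alpha ,
\end{equation}
we have $h_k'\le1/\alpha$. If all $h_k\le1/\alpha$ and $r_k\le1$, then $\E y_g^2$ is bounded, so $1-Q_g$ is bounded below. As $v_0>0$, every $h'_k$ is then bounded below. The map thus preserves a compact box of positive vectors which does not depend on $R$. Brouwer's theorem gives a solution for each $R\le\infty$.

\subsection{Uniqueness}

Let $R=\infty$. Take two solutions, primed and unprimed, and put $\tau_k=\sqrt{v_k}$. Couple them through independent Gaussian pairs $(z_k,z_k')$ with correlations $\rho_k$. Let $C_k=\sum_{g>k}n_gb_g\E[\Pi_km_g\,\Pi_km_g']$. By Cauchy--Schwarz and \eqref{self}, $r_kr_k'|\tau_k\tau_k'+C_k|\le\sqrt{h_kh_k'}$. Brouwer's theorem on $[-1,1]^G$ therefore lets us choose $\rho$ so that
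\[
q_k:=\rho_k\sqrt{h_kh_k'}=r_kr_k'(\tau_k\tau_k'+C_k)\qquad(k<G).
\]
Since $\E[z_km_g']=\rho_k\E[z_k'm_g']$, Eq.~\eqref{agent} gives
\begin{equation}\label{cross}
\sum_gn_g\E[y_gm_g']=\sum_{k<G}(q_k\chi_k'-r_kC_k)=\sum_{k<G}(r_k\tau_k\tau_k'-q_k).
\end{equation}
The same identity holds with the solutions exchanged, and for each solution paired with itself, where $q_k=h_k$ or $h_k'$. Put $u_k=r_k\tau_k-r_k'\tau_k'$. Then
\[
e_k:=h_k+h_k'-2q_k=u_k^2+\sum_{g>k}n_gb_g\E(r_k\Pi_km_g-r_k'\Pi_km_g')^2\ge u_k^2 .
\]
Combining the four identities, and using $\delta\tau_0=0$ and \eqref{cs},
\[
\sum_gn_g\E[\delta y_g\delta m_g]=\sum_{k<G}(u_k\,\delta\tau_k-e_k)\le\frac14\sum_{0<k<G}(\delta\tau_k)^2\le\theta\sum_gn_g\E[\delta y_g\delta m_g].
\]
Hence $\delta m_g=0$ and $\delta\tau_k=0$, and then $e_k=0$. This forces $h_k=h_k'$ and $u_k=0$, so $r_k=r_k'$. By uniqueness and compactness, the solution is continuous in the positive numbers $n_g$.

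The tree solutions converge to it as $R\to\infty$. To see this, evaluate a square integrable function along the branches, at $(\zeta_0,\dots,\zeta_{G-1})$. For $k<G-1$ its tree average $E_k$ is a mean of $R$ conditionally independent terms. It thus differs from the Gaussian conditional expectation by $O(R^{-1/2})$ in $L^2$. Likewise $z_k-\zeta_k=O(R^{-1/2})$. So the $R=\infty$ agent, read along the branches, solves the tree version of \eqref{agent} with an input error $O(R^{-1/2})$. As $\cM_g$ is Lipschitz, the two agents are $O(R^{-1/2})$ apart, uniformly on the box. The maps therefore converge uniformly, and their fixed points converge, together with $Q_g$ and $\E[y_gm_g]$.

\subsection{Ordering}

Let $R=\infty$ and suppose $r_0\le\dots\le r_{G-1}\le1$. Fix $g$, drop its index, and put $d_k=b(r_{k+1}-r_k)\ge0$. Define functions $\psi_{g-1},\dots,\psi_0$ by
\begin{equation}
\psi_{g-1}(x)=\tanh\big(\Gamma[x-br_{g-1}\psi_{g-1}(x)]\big),\qquad
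\psi_k(x)=\E\,\psi_{k+1}\big(x+d_k\psi_k(x)+\sqrt{bh_{k+1}}\,z_{k+1}\big).
\end{equation}
By downward induction, $0<\psi_k'\le1/(\Gamma^{-1}+br_k)$. Indeed, this bound at $k+1$ makes the second equation a contraction, and differentiation gives $1/\psi_k'=1/\E\psi_{k+1}'-d_k$.

Let $x_0=\sqrt{bh_0}z_0$ and $x_{k+1}=x_k+d_k\psi_k(x_k)+\sqrt{bh_{k+1}}z_{k+1}$. Then $\psi_k(x_k)$ is a martingale. Summation by parts shows that $m=\psi_{g-1}(x_{g-1})$ solves \eqref{agent}, and that
\begin{equation}\label{close}
|y_g-Z_g|\le2 .
\end{equation}
Gaussian integration by parts gives $\kappa_{g,k}=\E\big[\psi_{g-1}'(x_{g-1})\prod_{j=k}^{g-2}(1+d_j\psi_j'(x_j))\big]$. Since $\psi'_{g-1}(x_{g-1})\ge\Gamma(1-m^2)/(1+b\Gamma)$, it follows that
\begin{equation}\label{order}
\kappa_{g,0}\ge\dots\ge\kappa_{g,g-1}\ge\frac{\Gamma_g(1-Q_g)}{1+b_g\Gamma_g},\qquad
\chi_{g-1}-\chi_g\ge\frac{\Gamma_gv_g}{1+b_g\Gamma_g}>0 .
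\end{equation}
The map thus preserves the part of the box where $r$ is ordered, and has a fixed point there. By uniqueness, the solution is strictly ordered and satisfies \eqref{close} and \eqref{order}.

\section{Dynamics}\label{B}

For vectors indexed by patterns or by agents, write $(u,v)=u\cdot v/P$ and $\|u\|^2=(u,u)$. Let $X_g$ be the $P\times N_g$ matrix $(\xi_i^\mu/\sqrt P)$ and $X=(X_1,\dots,X_G)$. Put $w_g=\sum_{i\in g}\omega_i/\sqrt P$ and $w=\sum_gw_g$. Then $A(t)=\sqrt P\,a^{\mu(t)}(t)$, where $a(t)=w+\sum_gX_gs_g(t)$.

With probability tending to one, the $\|w_g\|$ and the operator norms of the $X_g$ are bounded by a constant, and we work on this event. Constants $C$ do not depend on $N$ or on the timescales.

\subsection{Response of the faster groups}

For a score vector $y$ of group $k$, put $m=\tanh\Gamma_ky$ and $\tau_k(y)=\sqrt{b_k}\,\|\sech\Gamma_ky\|$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^P$. Starting from $F_{G+1}(x)=x$, define
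\begin{equation}\label{rec}
\Phi_k(x,y)=\E F_{k+1}\big(x+X_km+\tau_k(y)\zeta\big),\qquad
Y_k(x)=-X_k^T\Phi_k(x,Y_k(x)),\qquad F_k(x)=\Phi_k(x,Y_k(x)).
\end{equation}
We shall see that $F_k(x)$ is the average outcome when the groups $k,\dots,G$ face a fixed offset $x$. It depends only on $X_k,\dots,X_G$.

\begin{lemma}\label{l1}
Equation \eqref{rec} defines $Y_k$ uniquely, and $\|\delta F_k\|^2\le(\delta x,\delta F_k)$. For any two pairs $(x,y)$,
\begin{equation}\label{key}
\|\delta\Phi_k\|^2+(1-\theta)(\delta y,\delta m)\le(\delta x,\delta\Phi_k)+(\delta m,\delta y+X_k^T\delta\Phi_k).
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction. For $k=G$, $\delta\Phi_G=\delta x+X_G\delta m$ and \eqref{key} is immediate. For $k<G$, let $W$ be the difference of the two integrands in \eqref{rec}, and $V=\E\|W-\E W\|^2$. The inequality for $F_{k+1}$ gives
\[
\|\delta\Phi_k\|^2+V\le(\delta x+X_k\delta m,\delta\Phi_k)+|\delta\tau_k|\sqrt V .
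\]
By \eqref{cs}, $|\delta\tau_k|\sqrt V-V\le(\delta\tau_k)^2/4\le\theta(\delta y,\delta m)$, which proves \eqref{key}.

The map $y\mapsto-X_k^T\Phi_k(x,y)$ is continuous and bounded, so it has a fixed point. At fixed points the last term of \eqref{key} vanishes. This gives uniqueness and the inequality for $F_k$.
\end{proof}

In particular $F_k$ and $Y_k=-X_k^TF_k$ are Lipschitz. Also $\|F_k(x)-x\|\le C$, by induction in \eqref{rec}.

\subsection{Gaussian replacement}

Call a real function $f(x,x')$ \emph{$k$-regular} if it is determined by $X_{k+1},\dots,X_G$, satisfies $|f(0,0)|\le C$, and is $C(1+\rho)$-Lipschitz on the ball of radius $\rho$ for every $\rho$.

\begin{lemma}\label{l2}
Let $s$ have independent entries $\pm1$ with mean $m=\tanh\Gamma_ky$. For $k$-regular $f$ and fixed $\rho$, in probability,
\[
\sup_{\|x\|\le\rho,\ y}\big|\E_sf(x,x+X_ks)-\E_\zeta f(x,x+X_km+\tau_k(y)\zeta)\big|\to0 .
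\]
The same holds in norm with $F_{k+1}(x')$ in place of $f(x,x')$.
\end{lemma}

\begin{proof}
Condition on $X_{k+1},\dots,X_G$. Let $\varphi(u)$ be $f(x,z+u)$ or $(v,F_{k+1}(z+u))$, where $x,z,v$ range freely over fixed balls. We must compare the means of $\varphi$ at $u=X_k(s-m)$ and at $u=\tau\zeta$, where $\tau^2=b_k\sum_i(1-m_i^2)/P$. The first vector is bounded, and so is the second outside an event of exponentially small probability. Composing $\varphi$ with the projection on a fixed ball and rescaling, we may assume that it is bounded and $1$-Lipschitz. From now on $X_k$ has its unconditioned law.

For an accuracy $d>0$ it suffices to take $(x,z,v,m)$ in a deterministic net of $e^{C(d)P}$ points. For $m$ one uses a grid and the coupling with $\E(s_i-s_i')^2=2|m_i-m_i'|$. It is therefore enough to show that, uniformly over fixed $\varphi$ and $m$, an error above $2d$ has superexponentially small probability.

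Take $L$ independent copies $\eta^l$ of $s-m$. Call the sample good if the matrix with entries $b_k(\eta^l,\eta^{l'})$ is within $P^{-1/4}$ of $\tau^2I$ entrywise. By Chebyshev's inequality this has probability $1-o(1)$, uniformly in $m$.

Fix a good sample. The rows $U_\mu\in\mathbb R^L$ of $(X_k\eta^1,\dots,X_k\eta^L)$ are i.i.d. For large $P$ they satisfy $\E e^{u\cdot U_\mu}\le e^{C_0|u|^2/2}$, with $C_0\ge\tau^2$ independent of $L$. Each row is a sum of independent terms of length at most $2\sqrt{L/P}$. By the central limit theorem, the rows can be coupled independently to standard Gaussian vectors $\zeta_\mu\in\mathbb R^L$ so that $e_\mu=U_\mu-\tau\zeta_\mu\to0$ in probability, uniformly in $m$ and in the good sample. The sub-Gaussian bound gives $\E e^{|e_\mu|^2/(16C_0)}\le2^{L/2}$. By uniform integrability, $\E e^{|e_\mu|^2/(32C_0)}\to1$.

Let $\Xi=L^{-1}\sum_l\varphi(X_k\eta^l)-\E\varphi(\tau\zeta)$, and let $\Xi_0$ be the same expression with $\tau\zeta^l$ in place of $X_k\eta^l$. Then $\Xi\le\Xi_0+d/2+\sum_\mu|e_\mu|^2/(2dLP)$. Gaussian concentration for $\Xi_0$ and Cauchy--Schwarz give, for any $p>0$,
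\[
\E e^{pP\Xi}\le e^{pPd/2+p^2C_0P/L}\big(\E e^{p|e_\mu|^2/(dL)}\big)^{P/2}\le e^{pPd/2+2P},
\]
if first $L$ and then $P$ are large. By Jensen's inequality the same bound holds for the average of $\Xi$ over good samples, which is our error up to $o(1)$. So the error exceeds $2d$ with probability at most $e^{-(pd/2-2)P}$. As $p$ is arbitrary and $\varphi$ may be replaced by $-\varphi$, the lemma follows.
\end{proof}

\subsection{Averaging}

Let $t$ be uniform on $\{0,\dots,T_0-1\}$, and let $t_k$ be the last multiple of $T_k$ not exceeding $t$. Let $\cG_k^-$ be generated by $t_k$, the history before $t_k$, and the choices at $t_k$ of the groups $j<k$. Adding the choices of group $k$ gives $\cG_k$, and $\cG_0$ is trivial. Then $\cG_{k-1}\subset\cG_k^-\subset\cG_k$.

Put $\bar a_k=\avg{a(t)|\cG_k}$ and $x_k=w+\sum_{j<k}X_js_j(t)$. The vector $x_k$ is bounded and $\cG_{k-1}$-measurable. For $k$-regular $f$, let $\cK_kf(x)$ be the Gaussian mean in Lemma~\ref{l2} at $y=Y_k(x)$. By Lemma~\ref{l1}, $(x,x')\mapsto\cK_kf(x')$ is $(k-1)$-regular.

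\begin{lemma}\label{l3}
For $1\le k\le G$ and $k$-regular $f$, in probability as $N\to\infty$ and $\eps\to0$,
\[
\avg{\|\bar a_{k-1}-F_k(x_k)\|}\to0,\qquad\avg{f(x_k,x_{k+1})}-\avg{\cK_kf(x_k)}\to0 .
\]
\end{lemma}

\begin{proof}
We use downward induction, starting from the identity $\bar a_G=F_{G+1}(x_{G+1})$. Drop the index $k$ from $y,\lambda,T,\Gamma$. Equation \eqref{score} reads
\[
y(u+1)-y(u)=-\lambda\,[y(u)+X_k^Ta(u)]+\lambda\nu(u),
\]
where $\nu$ is a martingale difference with $\E\|\nu\|^2\le CP$. Since $\|a\|\le C$ and $\lambda P\le\eps$, we have $\E\|y(u)\|^2\le C$. For $|u-u'|\le T$ it follows that
\begin{equation}\label{incr}
\E\|y(u)-y(u')\|^2\le C(\lambda^2T^2+\lambda^2TP)\le C\lambda T\eps\le C\eps^2 .
\end{equation}

During one period of length $T_{k-1}$, the vector $m^*=\tanh\Gamma Y_k(x_k)$ is constant and known from the start. Consider $\Lambda(y)=P^{-1}\sum_i[\Gamma^{-1}\ln\cosh\Gamma y_i-m_i^*y_i]$. Its gradient $m-m^*$ is bounded and $\Gamma$-Lipschitz. By \eqref{incr}, for $u$ a multiple of $T$,
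\[
\E[\Lambda(y(u+T))-\Lambda(y(u))]\le-\lambda\sum_{u'=u}^{u+T-1}\E\big(m(u)-m^*,\,y(u)+X_k^Ta(u')\big)+C\lambda T\eps .
\]
Summed over the period, the left side is at least $-C$. Divide by $\lambda T_{k-1}\ge1/\eps$ and average over the periods. With $y=y(t_k)$ and $m=\tanh\Gamma y$, we get
\[
\big\langle(m-m^*,\,y+X_k^Ta(t))\big\rangle\le C\eps .
\]

Given $\cG_k^-$, the choices of group $k$ are independent with mean $m$. The induction hypothesis and Lemma~\ref{l2} thus give $\avg{a(t)|\cG_k^-}=\Phi_k(x_k,y)+o(1)$ in $L^1$. Applying \eqref{key} to $(x_k,y)$ and $(x_k,Y_k(x_k))$, we obtain
\[
\big\langle\|\Phi_k(x_k,y)-F_k(x_k)\|^2+(1-\theta)(y-Y_k(x_k),m-m^*)\big\rangle\to0 .
\]
Conditioning on $\cG_{k-1}$ proves the first claim. By \eqref{cs}, $m$ and $\tau_k(y)$ approach their values at $Y_k(x_k)$ in mean square, so Lemma~\ref{l2} proves the second.
\end{proof}

Define a chain driven by independent standard Gaussian vectors $\zeta_k$:
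\[
\hat x_1=w,\qquad\hat y_k=Y_k(\hat x_k),\qquad\hat x_{k+1}=\hat x_k+X_k\hat m_k+\hat\tau_k\zeta_k,
\]
where $\hat m_k=\tanh\Gamma_k\hat y_k$ and $\hat\tau_k=\tau_k(\hat y_k)$. By \eqref{rec}, $F_k(\hat x_k)$ is a martingale and $\hat y_k=-X_k^TF_k(\hat x_k)$. Put $\hat a=F_G(\hat x_G)=\hat x_G+X_G\hat m_G$.

In the game we have exactly $H/P=\|\bar a_0\|^2$ and $(N_g/P)\gamma_g=-(w_g,\bar a_0)-\avg{(x_{g+1}-x_g,\bar a_g)}$. Replace $\bar a_g$ by $F_{g+1}(x_{g+1})$. Apply Lemma~\ref{l3} to $f(x,x')=(x'-x,F_{g+1}(x'))$ at level $g$, then to $\cK_gf$ at level $g-1$, and so on. This gives
\begin{equation}\label{obs}
\frac HP=\|\E\hat a\|^2+o(1),\qquad
n_g\gamma_g=\E\big[(\hat y_g,\hat m_g)-(w_g,\hat a)-\hat\tau_g(\zeta_g,\hat a)\big]+o(1),
\end{equation}
where for $g=G$ the term $\hat\tau_g(\zeta_g,\hat a)$ is to be replaced by $\hat\tau_G^2$.

\section{Thermodynamic limit}\label{C}

We evaluate \eqref{obs} by comparing two approximate solutions of one stable system.

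\subsection{A system on the tree}

Attach independent standard Gaussian vectors of $\mathbb R^P$ to the nodes of the tree of Appendix \ref{A}, and form $\zeta_k,z_k\in\cH^P$ as there. Scalar products now include the average over leaves. Consider, for $a\in\cH^P$ and $y_g=E_{g-1}y_g\in\cH^{N_g}$,
\begin{equation}\label{tree}
a=w+\sum_gX_gm_g+\sum_{0<g<G}\tau_g(y_g)z_g,\qquad y_g=-X_g^TE_{g-1}a ,
\end{equation}
where $m_g=\tanh\Gamma_gy_g$ and $\tau_g$ is evaluated leaf by leaf.

Run the Gaussian chain along every branch. As in Appendix \ref{A}, tree averages differ from Gaussian conditional expectations by $O(R^{-1/2})$ in $L^2$, uniformly in $N$. Hence $(\hat a,\hat y)$ solves \eqref{tree} up to residuals of that size. The expectations in \eqref{obs} may be replaced by averages over leaves, and $\zeta_g$ by $z_g$, with the same accuracy.

Now take any two approximate solutions, with residuals of norm at most $\varrho$. Put $J=\sum_g(\delta y_g,\delta m_g)$ and $\eta=\sum_{0<g<G}\delta\tau_g\,z_g$. Multiplying the difference of the first equations by $\delta a$ and using the second ones,
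\[
\|\delta a\|^2+J\le\|\eta\|\,\|\delta a\|+C\varrho\,(1+\|\delta a\|).
\]
On each leaf the $z_g$ are asymptotically orthonormal as $P\to\infty$, so \eqref{cs} gives $\|\eta\|^2\le(4\theta+o(1))J$. Thus $\|\eta\|\|\delta a\|\le\sqrt{\theta+o(1)}\,(\|\delta a\|^2+J)$, and
\begin{equation}\label{stab}
\|\delta a\|^2+J\le C(\varrho+\varrho^2),
\end{equation}
with $C$ independent of $R$. This also controls $\delta y_g$, $\delta m_g$ and $\delta\tau_g$.

\subsection{A second approximate solution}

Given $X$, the entries of $\sqrt P\,w_g$ are independent sums of about $c_gN_g$ independent signs. By the central limit theorem and quantile coupling, there are independent vectors $\tilde w_g$ with i.i.d.\ $\mathcal N(0,n_gc_g)$ entries, independent of $X$, such that $\|w_g-\tilde w_g\|\to0$ in probability.

Let $(h,r)$ solve \eqref{self} on the tree, and put $e=\sum_g\tilde w_g+\sum_{0<k<G}\sqrt{v_k}z_k$. Let $a^0\in\cH^P$ be independent of everything else, with i.i.d.\ rows distributed as $\sum_{k<G}\sqrt{h_k}z_k$. Starting from $m^0=0$, iterate
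\begin{equation}\label{amp}
Z_g^t=-X_g^Ta^t+b_g\hat rm_g^t,\qquad m_g^{t+1}=\cM_g(Z_g^t),\qquad U^{t+1}=Xm^{t+1}+\hat\chi^ta^t,\qquad a^{t+1}=\hat r(e+U^{t+1}),
\end{equation}
where maps of $\cH$ act row by row. We use the following known result.

\emph{State evolution.} Let $\cH$ be finite-dimensional, $\hat r$ linear and the $\cM_g$ Lipschitz. Let $\sqrt PX$ have independent, centred, uniformly sub-Gaussian entries, of variance $b_g$ in group $g$. Let the data (here $a^0,\tilde w_g,z_k$) have i.i.d.\ Gaussian rows independent of $X$. Define centred Gaussian sequences $(Z_g^t)_t$ and $(U^t)_t$ in $\cH$, the latter independent of the data, by
\[
\E\,Z_g^t\otimes Z_g^{t'}=b_g\,\E\,a^t\otimes a^{t'},\qquad\E\,U^t\otimes U^{t'}=\sum_gn_gb_g\,\E\,m_g^t\otimes m_g^{t'},
\]
with $m^{t+1}_g$ and $a^{t+1}$ as in \eqref{amp}. Take $\hat\chi^t=\sum_gn_gb_g\E\cM_g'(Z_g^t)$. Then row averages of pseudo-Lipschitz functions of the data and of finitely many iterates converge in probability to the corresponding expectations.

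For Gaussian $X$ this is Theorem 1 of Ref.~\cite{GB} in its matrix-valued form, which extends Ref.~\cite{JM}. By Theorem 2.2 of Ref.~\cite{Han}, such averages are asymptotically the same for all independent sub-Gaussian entries with the same variances. That theorem is applied to the symmetric block matrix built from $X$, one coordinate of $\cH$ at a time and conditionally on the data, whose entries are $O(\ln N)$.

We claim that in the limit every $a^t$ has the law of $a^0$. Suppose this holds at time $t$. Then $Z_g^t$ has the law of $\sqrt{b_g}\,a^0$, and $m_g^{t+1}$ is the effective agent on the tree. Its second moment and its mean Jacobian commute with the automorphisms of the tree. The entries of such a matrix depend only on the depth of the last common ancestor of two leaves, so it is a combination of the $\Pi_k$. Gaussian integration by parts then gives
\[
\E\cM_g'(Z^t_g)=\sum_{k<g}\kappa_{g,k}\Pi_k,\qquad\hat\chi^t=\hat\chi:=\sum_k\chi_k\Pi_k .
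\]
The $\Pi_kU^{t+1}$ are independent and isotropic, with mean squares $D_k$. So the $\Pi_ka^{t+1}$ are independent and isotropic, with mean squares $r_k^2(v_k+D_k)=h_k$, as claimed.

Next let $d_k^t=\E[\Pi_k(a^{t+1}-a^t)]^2$ in the limit, and apply \eqref{mono} to $Z_g^{t+1}$ and $Z_g^t$. These are jointly Gaussian with the same law, so integration by parts evaluates the left side as $b_g\sum_{k<g}\kappa_{g,k}d_k^t$. Multiplying by $n_g$ and summing over $g$,
\[
\sum_k\frac{d_k^{t+1}}{r_k}\le\sum_k\chi_kd_k^t=\sum_k(1-r_k)\frac{d_k^t}{r_k}.
\]
Hence $d_k^t\to0$ geometrically.

Take $a=a^{t+1}$ and $y_g=E_{g-1}Z_g^t-b_g\hat rm_g^{t+1}$, so that $m_g=m_g^{t+1}$. By \eqref{amp},
\[
a-e-Xm=\hat\chi(a^t-a^{t+1}),\qquad y_g+X_g^TE_{g-1}a=E_{g-1}(Z_g^t-Z_g^{t+1}).
\]
State evolution also gives $\tau_g(y_g)^2\to v_g$ on each leaf. So $(a,y)$ solves \eqref{tree} with residuals that vanish as $N\to\infty$ and then $t\to\infty$. Moreover
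\[
\|E_0a\|^2\to h_0,\qquad(y_g,m_g)\to n_g\E[y_gm_g],\qquad(w_g,a)\to n_gc_gr_0,\qquad(z_g,a)\to r_g\sqrt{v_g}\quad(0<g<G).
\]

By \eqref{stab} these values may be inserted in \eqref{obs}, letting $N$, $t$ and $R$ tend to infinity in this order. This proves the limits of $H$ and $\gamma_g$.

Finally, $\sigma^2=-\sum_gN_g\gamma_g$. Equation \eqref{cross} for a solution paired with itself reads $\sum_gn_g\E[y_gm_g]=\sum_{k<G}(r_kv_k-h_k)$. With \eqref{gain}, this gives $\sigma^2/P\to S$ and completes the proof of Theorem~\ref{th1}.

\section{Optimal composition}\label{D}

Here constants depend only on $c$ and $\Gamma$. Put $b=1-c$, $n=1/\alpha\ge1$, $\nu_k=\sum_{g>k}n_g$ and $S_k=\sum_{j\le k}h_j$. Equation \eqref{self} can be written
\begin{equation}\label{bal}
\sqrt{h_k}+\sqrt b\sum_{g>k}n_g\E[z_km_g]=\sqrt{v_k+D_k}.
\end{equation}
We have $D_k\le\nu_k$, and by \eqref{total} both $v_k+D_k$ and $S$ are at most $n$.

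By \eqref{close}, $\sech^2\Gamma y_g$ is within a factor $e^{4\Gamma}$ of $\sech^2\Gamma Z_g$, and $Z_g$ has variance $bS_{g-1}$. Together with \eqref{order}, this gives for $k<g$
\begin{equation}\label{est}
\frac{n_g}{C\sqrt{1+S_{g-1}}}\le v_g\le\frac{Cn_g}{\sqrt{1+S_{g-1}}},\qquad
\frac1C\sqrt{\frac{h_k}{1+S_{g-1}}}\le\E[z_km_g]\le1 .
\end{equation}

\subsection{Lower bound}

The bound decreases with $G$, so we may assume exactly $G$ groups. Let $K=\sqrt{1+S}$ and $L_k=K+\nu_k$. By \eqref{bal}, $v_k\le L_k^2$, and then \eqref{est} gives $n_k\le CKL_k^2$. Hence $L_{k-1}\le C_1KL_k^2$ for some $C_1\ge1$. Iterating from $L_G=K$ gives $C_1KL_1\le(C_1K^2)^{2^{G-1}}$, so
\begin{equation}\label{L1}
L_1^2\le(C_1K^2)^{2^G-1}.
\end{equation}

Next, $n\le CL_1^2$. This is clear if $n$ is bounded or $\nu_1\ge n/2$. Otherwise $n_1>n/2$, and \eqref{bal} at $k=0$ with \eqref{est} gives $h_0/(1+h_0)\le C/n$. For large $n$ we get $h_0\le1$, and so $n\le Cv_1\le CL_1^2$. With \eqref{L1}, we obtain $1+S\ge C^{-1}n^{1/(2^G-1)}$.

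It remains to bound $S$ away from zero. By \eqref{kappa}, $\chi_k\le4\nu_k$, and therefore
\[
S\ge\sum_{k\ge1}r_k^2v_k\ge\frac1{CK}\sum_{k\ge1}\frac{n_k}{(1+4\nu_k)^2}\ge\frac1{CK}\int_0^n\frac{du}{(1+4u)^2}\ge\frac1{5CK}.
\]
Thus $S\sqrt{1+S}$ is bounded below, and the lower bound in \eqref{law} follows.

\subsection{Upper bound}

Since $S\le n$, we may assume that $n$ is large. Once $2^G-1\ge\ln n$, the number $n^{1/(2^G-1)}$ stays between $1$ and $\exp(1)$. As $\Sigma_G$ does not increase with $G$, we may also assume $2^G\le2(1+\ln n)$.

Now put $K^2=n^{1/(2^G-1)}$ and choose targets $h_k^*=2^{k-G}K^2$ for $0\le k<G$. On the simplex $\{n_g\ge1,\ \sum_gn_g=n\}$ define the continuous functions
\[
f_1=\max(1,h_0/h_0^*),\qquad f_g=h_{g-1}/h_{g-1}^*\quad(g\ge2).
\]
The map sending $(n_g)$ to the projection of $(n_g+f_g)$ on the simplex has a fixed point. There, every group with $n_g>1$ has $f_g=\vartheta$, where $\vartheta=\max_jf_j\ge1$. We use this composition.

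We have $S_{G-1}\le\vartheta K^2$. Whenever $h_k=\vartheta h_k^*$, Eqs.~\eqref{bal} and \eqref{est} therefore give
\begin{equation}\label{nu}
\nu_k\le C\,2^{(G-k)/2}\sqrt{v_k+D_k}.
\end{equation}
Suppose $\vartheta>1$. Then \eqref{nu} applies with $k+1$ the largest group, and gives $n/G\le C2^{G/2}\sqrt n$. This is false for large $n$. Hence $\vartheta=1$ and $S\le K^2+v_G$.

Let $1\le k<G$. If $n_{k+1}=1$, then $v_{k+1}\le1$. Otherwise $h_k=h_k^*$, and \eqref{nu} with $D_k\le\nu_k$ gives $\nu_k\le C2^{G-k}\sqrt{1+v_k}$. By \eqref{est}, $v_{k+1}\le C4^{G-k}\sqrt{1+v_k}/K$. In both cases $V_k=K^2(1+v_k)$ satisfies
\[
V_{k+1}\le2K^2+C\,4^{G-k}\sqrt{V_k},\qquad V_1\le2K^2n=2K^{2^{G+1}}.
\]
Choose $C_2\ge2+16C\sqrt{C_2}$. By induction, $V_k\le C_2\,16^{G-k}K^{2^{G-k+2}}$. At $k=G$ this gives $v_G\le C_2K^2$, which proves the upper bound.

\subsection{Two groups}

Let $G=2$ and $S=O(n^{1/3})$. By \eqref{L1} and $n\le CL_1^2$, both $L_1$ and $n_2$ are of order $\sqrt n$. Then $n_1\sim n$, so $h_0=O(1/n)$ as above. Consequently $Q_1\to0$ and $v_1\sim bn$.

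Since $v_2\le S$, Eq.~\eqref{est} forces $h_1\to\infty$. By \eqref{close}, $\E[z_1m_2]\to\E|z_1|=\sqrt{2/\pi}$. Equation \eqref{bal} at $k=1$ now gives $n_2\sim\sqrt{\pi n/2}$, which completes the proof of Theorem~\ref{th2}.

\section{Entrants}\label{Eco}

(a) In the enlarged population, let $j$ label the entrants and $j+1$ the group they imitate. By \eqref{hv}, $h_j\le n_j=\phi/\alpha$. Since $\Pi_jm_j=0$, we have $m_j=\cM_{j+1}(Z_j)$, whereas $m_{j+1}=\cM_{j+1}(Z_j+\sqrt{b_jh_j}\,z_j)$. The two effective agents are thus $O(\sqrt\phi)$ apart in $L^2$, and \eqref{gain} gives
\[
\gamma_j-\gamma_{j+1}=b_j(1-Q_{j+1})\,r_jr_{j+1}(\chi_j-\chi_{j+1})+O(\sqrt\phi).
\]
As $\phi\to0$, the factors $1-Q_{j+1}$, $r_j$ and $r_{j+1}$ stay bounded below, by the bounds in Appendix \ref{A}. So does $\chi_j-\chi_{j+1}$, by \eqref{order}.

(b) As $\phi\to0$, the numbers $(h_k,r_k)_{k\le G}$ of the enlarged population stay in a compact box of positive vectors. Every limit point solves the residents' equations, so by uniqueness they converge to the residents' solution. The variance of the entrants' input $Z$ therefore tends to $(1-c)S$, and $\E|Z|\to\sqrt{2(1-c)S/\pi}$.

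Now $|y|-1/\Gamma\le y\tanh\Gamma y\le|y|$, and $|y-Z|\le2$ by \eqref{close}. The two terms subtracted in \eqref{gain} add up to at most $1$. This proves Theorem~\ref{th3}.

\end{document}
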